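# Maximum-Consensus Procrustes: Dimension-Free Approximation and Matching Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ pairs of points in the unit ball of $\mathbb R^d$, the *maximum-consensus Procrustes* problem asks for an orthogonal map, or a rigid motion, that aligns as many pairs as possible within a given tolerance. The power-1 Robust Procrustes problem is a surrogate for this objective, and RANSAC, the standard direct method, takes time exponential in $d$. We determine what polynomial-time algorithms can achieve in arbitrary dimension, with no distributional assumption on inliers or outliers. Suppose that some map aligns an $\alpha$-fraction of the pairs within $\sigma$, and allow a tolerance $\varepsilon\ge C\sqrt\sigma$. For $\alpha>1/2$ we align almost a $(2\alpha-1)$-fraction. For $\alpha\le 1/2$ we align an $\Omega(\varepsilon^\kappa)$-fraction, for any $\kappa>2/\alpha-4$. The algorithms are deterministic, and no constant depends on $n$ or $d$. The fraction $2\alpha-1$, the exponent $2/\alpha-4$ and the square root are all optimal, in the sense that improving any of them is Unique-Games-hard.

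## 1 Introduction

Let $(p_i,q_i)$, $i\in[n]$, be putative correspondences in $\mathbb R^d$. The orthogonal Procrustes problem minimizes $\sum_i\|Rp_i-q_i\|^2$ over $R\in O(d)$, and one singular value decomposition solves it [1]. To resist false correspondences, Amir, Kovalsky and Dym [2] study

$$\min_{R\in O(d)}\ \sum_{i=1}^n\|Rp_i-q_i\|.\tag{1}$$

They approximate (1) within $\sqrt2$ in every dimension, where the previous factor was exponential in $d$ [3]. They also recover the true map when the inliers are noiseless and dominate the outliers along every direction.

In high dimension, however, (1) is itself fragile. Suppose that $R_0$ aligns $n$ pairs in the unit ball exactly. Some unit vector $u$ satisfies $\sum_i|\langle u,p_i\rangle|\le n/\sqrt d$. If we add more than $n/\sqrt d$ copies of the pair $(u,-R_0u)$, then $R_0(I-2uu^T)$ has a smaller objective than $R_0$. Thus a vanishing fraction of outliers moves the minimizer.

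The objective that counts each outlier once is *consensus*. Throughout, $\|p_i\|,\|q_i\|\le1$, and

$$\operatorname{Fit}_\varepsilon(R)=\{i:\|Rp_i-q_i\|\le\varepsilon\},\qquad \operatorname{val}(\varepsilon)=\frac1n\max_{R\in O(d)}|\operatorname{Fit}_\varepsilon(R)|.\tag{2}$$

RANSAC [4] targets (2) directly, but at inlier fraction $\alpha$ it needs about $\alpha^{-d}$ hypotheses. For general linear models, consensus maximization is hard to approximate [5]. For registration, TEASER [6] prunes by pairwise consistency and certifies its answer a posteriori. Carlone [7] obtains guarantees when the inliers satisfy certifiable moment or anti-concentration conditions. Wu, Khoo and Wang [8] compare Gram matrices in a model with Gaussian inliers and independent Gaussian outliers.

The closest worst-case result we know concerns a different problem, that of embedding a metric with $k$ outliers and additive distortion $\sigma$ into $\mathbb R^d$. Sidiropoulos and Wang [9] discard $2k$ points and obtain distortion $O(\sqrt\sigma)$, for constant $d$ and in time $O(n^{d+3})$. We know of no earlier dimension-free guarantee for (2) on arbitrary noisy data.

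In this paper we give such guarantees and show that they are optimal. Suppose that $\operatorname{val}(\sigma)\ge\alpha$, and that $\varepsilon$ is small but exceeds a large multiple of $\sqrt\sigma$. The fraction of pairs that can be fitted within $\varepsilon$ in polynomial time changes character at $\alpha=1/2$:

| Inlier fraction | Achievable | Hard |
|---|---|---|
| $\alpha>1/2$ | any fraction below $2\alpha-1$ | any fraction above $2\alpha-1$ |
| $\alpha<1/2$ | $\varepsilon^\kappa$ for any $\kappa>2/\alpha-4$ | $\varepsilon^\kappa$ for any $\kappa<2/\alpha-4$ |

Our algorithms follow a "fit or certify" scheme. Each round either fits many pairs, or finds weights under which no orthogonal map has a large consensus. Both outcomes come from the nuclear norm of the weighted difference of the two Gram matrices. The main new ingredient is a sharp inequality: every consistent set of pairs is a direction in which this norm is strongly concave as a function of the weights. A second-order local search can therefore exploit such a set without finding it.

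In summary, we contribute:

1. An algorithm that discards at most about twice the optimal number of outliers, at tolerance $O(\sqrt\sigma)$, in any dimension.
2. An algorithm for a minority of inliers, which outputs $O(\varepsilon^{-\kappa})$ hypotheses regardless of $d$.
3. A recovery guarantee that allows noise and involves the outliers only through their number.
4. Matching hardness for the fraction $2\alpha-1$, the exponent $2/\alpha-4$ and the tolerance $\sqrt\sigma$.

## 2 Method

We describe the orthogonal problem here and add translations in Section 3.4. The algorithms are stated in exact real arithmetic, with eigendecompositions, real powers and, in Algorithm 2, semidefinite programming as primitives. We do not track round-off.

For a vector $\nu$ and an index set $J$, write $\nu(J)=\sum_{i\in J}\nu_i$. The symbol $\odot$ denotes the entrywise product, and $\|\cdot\|_*$ the nuclear norm.

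### 2.1 The Gram discrepancy

For weights $m\in\mathbb R^n_{\ge0}$, define

$$K(m)_{ij}=\sqrt{m_im_j}\,\big(\langle p_i,p_j\rangle-\langle q_i,q_j\rangle\big),\qquad T(m)=\|K(m)\|_*.$$

Suppose that $T=T(m)>0$. Let $\lambda_a$ be the positive eigenvalues of $K(m)$ and $-\lambda'_b$ the negative ones. The spectral decomposition gives matrices $X,Y$ with $n$ columns such that

$$K(m)=X^TX-Y^TY,\quad XX^T=\operatorname{diag}(\lambda),\quad YY^T=\operatorname{diag}(\lambda'),\quad YX^T=0.\tag{3}$$

For $h\in\mathbb R^n$ let $B(h)=Y\operatorname{diag}(h)X^T$. The *scores* $\mu$ and the *curvature form* $W$ at $m$ are

$$\mu_i=\frac{(X^TX+Y^TY)_{ii}}{T},\qquad W(h)=\frac4T\sum_{a,b}\frac{B(h)_{ba}^2}{\lambda_a+\lambda'_b}.\tag{4}$$

The scores form a probability vector that vanishes outside the support of $m$. Since $B(\mathbf 1)=0$, adding a constant to $h$ changes neither $B(h)$ nor $W(h)$.

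### 2.2 Fit or certify

Fix a noise level $\sigma$. A *$\rho$-certificate* for $A\subseteq[n]$ is a probability vector $\nu$ supported on $A$ such that $\nu(\operatorname{Fit}_\sigma(R))\le\rho$ for every $R\in O(d)$. Our outer loop subtracts certificates from a budget, as in the local-ratio method for vertex cover [10] and in filtering for robust estimation [11].

**Algorithm 1: Fit or certify**

*Input:* the pairs, a tolerance $\varepsilon$, a stopping size $n_0$, and a subroutine.

1. Set $A=[n]$, $w=\mathbf 1$ and $\mathcal L=\emptyset$.
2. While $|A|>n_0$, call the subroutine on $A$.
   - If it returns $R\in O(d)$, add $R$ to $\mathcal L$ and remove $\operatorname{Fit}_\varepsilon(R)$ from $A$.
   - If it returns a probability vector $\nu$, subtract from $w$ the largest multiple of $\nu$ that keeps $w\ge0$. *Discard* from $A$ the indices with $w_i=0$.
3. Return $\mathcal L$, or $\{I\}$ if $\mathcal L$ is empty.

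For a majority of inliers, the subroutine is a relax-and-project step in the manner of [2]. Put
$$e_i(Z)=\|p_i\|^2+\|q_i\|^2-2\langle q_i,Zp_i\rangle,$$
which is the squared residual when $Z$ is orthogonal. Let $\Pi(Z)=UV^T$ for a singular value decomposition $Z=U\Sigma V^T$.

**Algorithm 2: Subroutine for a majority of inliers** (used with $n_0=0$)

1. Solve $v=\min_{\|Z\|\le1}\max_{i\in A}e_i(Z)$, where $\|Z\|$ is the spectral norm. Obtain a minimizer $Z$ and an optimal dual probability vector $m$ on $A$.
2. If $v\le\varepsilon^2/2$, return $\Pi(Z)$. Otherwise return the scores $\mu$ at $m$.

### 2.3 A minority of inliers

Given $\alpha\le1/2$ and $\kappa>2/\alpha-4$, set

$$\alpha_0=\frac2{\kappa+4}<\alpha,\quad s=1+\frac2\kappa,\quad \delta=\frac{\alpha_0(\alpha-\alpha_0)}{20},\quad \eta=\frac{\delta\varepsilon^2}{2^{s+2}},\quad \beta=\delta\eta^{\kappa/2}.\tag{5}$$

The subroutine moves a fixed amount of mass among the pairs so as to decrease $T$. Its step size involves a small constant $c=c(\alpha,\kappa)$, which is fixed in the proof.

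**Algorithm 3: Subroutine for a minority of inliers** (used with $n_0=\delta n$)

All vectors are indexed by $A$, and $N=|A|$. Start from $y=\beta\mathbf 1$ and repeat:

1. Compute
$$m_i=\Big(\frac{y_i}{1-y_i}\Big)^s,\qquad \theta=\Big(\frac{T(m)}{2^{s+1}\eta\beta N}\Big)^{\kappa/2},\qquad S=\{i:y_i\ge\theta\}.$$
2. If $y(S)\ge\delta\beta N$, return a minimizer of $\sum_{i\in S}y_i\|Rp_i-q_i\|^2$ over $O(d)$.
3. Let $\nu$ be the probability vector proportional to $y_i(1-y_i)$. With $\mu$ and $W$ taken at $m$, let
$$M(h)=\sum_i\mu_i\Big(1-\frac1s+\frac{2y_i}s\Big)h_i^2-W(h).$$
4. Look for a unit vector $h\perp\nu$ such that either
   - (a) $\langle\mu,h\rangle<-\delta/\sqrt N$, or
   - (b) $\langle\mu,h\rangle\le0$ and $M(h)<-\delta/N$.
5. If there is none, return $\nu$. Otherwise replace each $y_i$ by $y_i+\frac cN\,y_i(1-y_i)h_i$.

Step 4 requires one projection and one eigendecomposition.

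## 3 Theoretical results

### 3.1 Approximation guarantees

It helps to consider the noiseless case first. Two families of vectors are related by an orthogonal map exactly when their Gram matrices agree. Hence, at tolerance zero, the outliers form a vertex cover of the graph of nonzero entries of $K(\mathbf 1)$.

With noise, entrywise tests fail in high dimension. For $d^3$ pairs of independent random unit vectors, all entries of $K(\mathbf 1)$ tend to zero, although the two point sets are unrelated. The nuclear norm does detect such inconsistency, and it restores the vertex-cover factor.

**Theorem 1.** *Let $\varepsilon,\sigma\ge0$ and $0\le\gamma<1$ satisfy $4\sigma\le\gamma\varepsilon^2$. Algorithm 1 makes at most $n$ calls to Algorithm 2 and returns a single matrix $\hat R$. For every $R_0\in O(d)$, with $k=n-|\operatorname{Fit}_\sigma(R_0)|$,*

$$n-|\operatorname{Fit}_\varepsilon(\hat R)|\le\frac{2k}{1-\gamma},\qquad |\operatorname{Fit}_\sigma(R_0)\setminus\operatorname{Fit}_\varepsilon(\hat R)|\le\frac{1+\gamma}{1-\gamma}\,k.$$

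The fitted fraction thus approaches $2\alpha-1$ as $\gamma\to0$. This says nothing when $\alpha\le1/2$, which is the subject of our main algorithmic result.

**Theorem 2.** *Let $0<\alpha\le1/2$ and $\kappa>2/\alpha-4$. There is a constant $C=C(\alpha,\kappa)$ such that the following holds for all $\varepsilon\in(0,1]$. Algorithm 1, with Algorithm 3 as its subroutine, performs at most $Cn^4\log(2/\varepsilon)$ iterations in total and returns a list $\mathcal L$ of at most $C\varepsilon^{-\kappa}$ matrices. For every $\sigma\le\varepsilon^2/C$ and every $R_0\in O(d)$,*

$$\Big|\operatorname{Fit}_\sigma(R_0)\setminus\bigcup_{R\in\mathcal L}\operatorname{Fit}_\varepsilon(R)\Big|\le\Big(\alpha-\frac1C\Big)n.$$

*In particular, if $|\operatorname{Fit}_\sigma(R_0)|\ge\alpha n$, then some $R\in\mathcal L$ fits at least $\varepsilon^\kappa n/C^2$ of these pairs within $\varepsilon$.*

One list serves all $R_0$ simultaneously, and the degree of the polynomial running time does not depend on $\alpha$.

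### 3.2 Recovery guarantees

If the inliers are not concentrated near a hyperplane, Theorem 1 recovers the map itself.

**Corollary 3.** *In the setting of Theorem 1, let $\ell>0$. Suppose that for every unit vector $u$, more than $\frac{1+\gamma}{1-\gamma}k$ indices $i\in\operatorname{Fit}_\sigma(R_0)$ satisfy $|\langle u,p_i\rangle|\ge\ell$. Then $\|\hat R-R_0\|\le(\varepsilon+\sigma)/\ell$.*

Unlike the dominance condition of [2], this hypothesis does not depend on where the outliers lie. With $\varepsilon=\sigma=\gamma=0$, recovery is exact whenever every hyperplane through the origin misses more than $k$ inliers.

This noiseless condition is necessary against worst-case outliers. If $u^\perp$ misses at most $k$ inliers, the outliers can pair those same points with their images under $R_0(I-2uu^T)$. The two maps are then indistinguishable.

### 3.3 Optimality of the guarantees

A problem is *UG-hard* if it is NP-hard under the Unique Games Conjecture [12]. A proof of the conjecture is given in the preprint [13]. Granting it, the following problems are NP-hard.

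**Theorem 4.** *Each of the following distinctions is UG-hard.*

1. *For $0<\alpha<1/2$, $\kappa<2/\alpha-4$ and every sufficiently small constant $\varepsilon>0$:*
$$\operatorname{val}(0)\ge\alpha\quad\text{versus}\quad\operatorname{val}(\varepsilon)\le\varepsilon^\kappa.$$
2. *For $1/2\le\alpha<1$, $\xi>0$ and every sufficiently small constant $\varepsilon>0$:*
$$\operatorname{val}(0)\ge\alpha\quad\text{versus}\quad\operatorname{val}(\varepsilon)\le2\alpha-1+\xi.$$
3. *For $c_0,\xi\in(0,1/2)$, with an inverse-polynomial $\sigma$ given as part of the input:*
$$\operatorname{val}(\sigma)\ge1-\xi\quad\text{versus}\quad\operatorname{val}(\sigma^{1/2+c_0})\le\xi.$$

Part 1 shows that the exponent in Theorem 2 is exact, and part 2 that the factor 2 in Theorem 1 is exact. Both hold even for noiseless inliers. Part 3 shows that the square root cannot be replaced by a higher power in either theorem, even in time polynomial in $n$, $d$ and $1/\sigma$.

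The power law in Theorem 2 is analogous to the bound of Karger, Motwani and Sudan [14] for independent sets, and the mass-shifting search is in the spirit of Motzkin and Straus [15]. Here, however, conflicts between pairs are not described by a graph.

### 3.4 Rigid motions

Define consensus for rigid motions by the residuals $\|Rp_i+t-q_i\|$.

**Proposition 5.** *The guarantees of Theorems 1 and 2 on the total number of pairs fitted by one map hold for rigid motions, with output tolerance $2\varepsilon$ and $n$ times the running time. Theorem 4 holds for rigid motions as stated.*

All proofs are in Appendix A.

## Appendix A: Proofs

### A.1 Approximation guarantees

For matrices $F,G$ with $n$ columns,

$$\|F\|_F^2+\|G\|_F^2-2\|GF^T\|_*\ \le\ \|F^TF-G^TG\|_*\ \le\ \|F\|_F^2+\|G\|_F^2.\tag{6}$$

The upper bound is the triangle inequality. For the lower bound, write $|F|=(F^TF)^{1/2}$. Then $\|GF^T\|_*=\big\||G||F|\big\|_*\ge\operatorname{tr}|G||F|$, so the left side of (6) is at most $\big\||F|-|G|\big\|_F^2$. The Powers–Størmer inequality [16] bounds this by $\big\||F|^2-|G|^2\big\|_*$.

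**Lemma 6.**

- (a) *$T$ is homogeneous of degree one and nondecreasing in each weight, and $T(m)\le2\sum_im_i$.*
- (b) *$\min_{R\in O(d)}\sum_im_i\|Rp_i-q_i\|^2\le T(m)$.*
- (c) *If $m$ is supported on $\operatorname{Fit}_\sigma(R_0)$, then $T(m)\le2\sigma\sum_im_i$.*

*Proof.* Let $F,G$ have columns $\sqrt{m_i}\,p_i$ and $\sqrt{m_i}\,q_i$, so that $K(m)=F^TF-G^TG$. Homogeneity is clear. Decreasing the weights multiplies $K(m)$ on both sides by a diagonal contraction. Together with the upper bound in (6), this gives (a).

The minimum in (b) equals the left side of (6).

For (c), replace $F$ by $R_0F$ and write $K(m)=F^T(F-G)+(F-G)^TG$. Then
$$T(m)\le(\|F\|_F+\|G\|_F)\|F-G\|_F\le2\sigma\sum_im_i.\qquad\blacksquare$$

**Lemma 7.** *If $T=T(m)>0$, then for every index set $J$,*

$$\mu(J)-\frac{T(m\odot\mathbf 1_J)}T\ \le\ \frac2T\|B(\mathbf 1_J)\|_*\ \le\ \min\Big\{1-\mu(J),\ \sqrt{W(\mathbf 1_J)}\Big\}.$$

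*Proof.* Let $D=\operatorname{diag}(\mathbf 1_J)$. The lower bound is (6) applied to $F=XD$ and $G=YD$.

Since $YX^T=0$, we have $B(\mathbf 1_J)=-Y(I-D)X^T$. Hence
$$2\|B(\mathbf 1_J)\|_*\le\|X(I-D)\|_F^2+\|Y(I-D)\|_F^2=T(1-\mu(J)).$$

Finally, put $B=B(\mathbf 1_J)$ and choose $O$ with $\|O\|\le1$ and $\langle O,B\rangle=\|B\|_*$. The rows and columns of $O$ have length at most one, so $\sum_{a,b}O_{ba}^2(\lambda_a+\lambda'_b)\le T$. By Cauchy–Schwarz,
$$\|B\|_*^2\le T\sum_{a,b}\frac{B_{ba}^2}{\lambda_a+\lambda_b'}=\frac{T^2}4W(\mathbf 1_J).\qquad\blacksquare$$

**Proof of Theorem 1.** We first note a variant of the projection lemma of [2]:

$$\|\Pi(Z)p_i-q_i\|^2\le2e_i(Z)\qquad\text{whenever }\|Z\|\le1.\tag{7}$$

In the singular bases of $Z$, the right side minus the left is a sum of terms $x^2+y^2+(2-4z)xy$, where $z\in[0,1]$ is a singular value. Each term is nonnegative.

Thus, if $v\le\varepsilon^2/2$, Algorithm 2 fits all of $A$, and Algorithm 1 stops.

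Suppose instead that $v>\varepsilon^2/2$. By the minimax theorem and Lemma 6(b),
$$v=\min_{\|Z\|\le1}\sum_im_ie_i(Z)\le T(m).$$
Let $J=\operatorname{Fit}_\sigma(R_0)$. Lemmas 7 and 6(c) give $2\mu(J)-1\le2\sigma/T(m)\le\gamma$. So $\mu$ is a $\rho$-certificate with $\rho=(1+\gamma)/2$. Each such call discards an index, which bounds the number of calls.

Let $\Delta$ be the total mass subtracted from $w$. At least $(1-\rho)\Delta$ of it comes from the $k$ indices outside $J$, so $\Delta\le k/(1-\rho)$. Every discarded index has lost mass one. Therefore at most $\Delta$ indices are discarded, and at most $\rho\Delta$ of them lie in $J$. All other indices are fitted. $\blacksquare$

**Proof of Theorem 2.** We use the following lemma, proven below.

**Lemma 8.** *Let $\sigma\le\delta\eta$. Algorithm 3 stops after $O(N^3\log(2/\varepsilon))$ iterations, with a constant depending only on $\alpha,\kappa$. It returns either a matrix that fits at least $\delta\beta N/2$ pairs of $A$ within $\varepsilon$, or a $\rho$-certificate with $\rho=\alpha_0+15\delta/\alpha_0$.*

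Each call removes an index from $A$, so there are at most $n$ calls. Each returned matrix multiplies $|A|$ by at most $1-\delta\beta/2$. Hence
$$|\mathcal L|\le1+\frac{2\ln(1/\delta)}{\delta\beta}=O(\varepsilon^{-\kappa}).$$

The total mass subtracted from $w$ is at most $n$, so at most $\rho n$ indices of $\operatorname{Fit}_\sigma(R_0)$ are discarded. At most $\delta n$ more remain in $A$ at the end, and the rest are fitted by members of $\mathcal L$. By (5), $\rho+\delta\le\alpha-\delta$. The theorem follows for a large enough $C\ge2^{s+2}/\delta^2$, its last assertion by averaging over $\mathcal L$. $\blacksquare$

To prove Lemma 8, we show that $W$ is a lower bound on the concavity of $T$. The error term must not depend on the small eigenvalues of $K(m)$.

**Lemma 9.** *Let $T=T(m)>0$. Then $W(h)\le\|h\|^2$ for all $h$. If $\|h\|\le1$, then*

$$\frac{T(m\odot(\mathbf 1+h))}{T}\le1+\langle\mu,h\rangle-\frac12W(h)+\|h\|^3.$$

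*Proof.* Let $B=B(h)$. Then $B_{ba}=\sqrt{\lambda_a\lambda'_b}\,\tilde h_{ba}$, where the $\tilde h_{ba}$ are entries of $\operatorname{diag}(h)$ in an orthonormal eigenbasis of $K(m)$. In particular $\sum\tilde h_{ba}^2\le\|h\|^2$. The first claim follows from
$$\frac{4\lambda_a\lambda'_b}{\lambda_a+\lambda'_b}\le\lambda_a+\lambda'_b\le T.$$

For the second, let $x_i$ be the $i$th column of $X$ stacked on the $i$th column of $Y$, and let $E=\operatorname{diag}(I,-I)$. By (3),
$$K(m)_{ij}=x_i^TEx_j,\qquad \|x_i\|^2=T\mu_i,\qquad \sum_ix_ix_i^T=\operatorname{diag}(\lambda,\lambda').$$
Define
$$Z_{ba}=\frac{2B_{ba}}{\lambda_a+\lambda'_b},\qquad H=\begin{pmatrix}0&Z^T\\Z&0\end{pmatrix}.$$
Since $|Z_{ba}|\le|\tilde h_{ba}|$, we have $\|H\|\le\|h\|$.

Since $HE=-EH$, we have $e^{-H/2}Ee^{-H/2}=E$. So the vectors $x_i'=\sqrt{1+h_i}\,e^{-H/2}x_i$ satisfy $K(m\odot(\mathbf 1+h))_{ij}=x_i'^TEx'_j$. The upper bound in (6) gives

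$$T(m\odot(\mathbf 1+h))\le\sum_i(1+h_i)\,x_i^Te^{-H}x_i.\tag{8}$$

Direct computation shows that
$$\sum_ix_i^THx_i=0,\qquad \sum_ix_i^TH^2x_i=\sum_{a,b}Z_{ba}^2(\lambda_a+\lambda_b')=TW(h),$$
$$\sum_ih_i\,x_i^THx_i=2\langle Z,B\rangle=TW(h).$$

Expand $e^{-H}$ to second order in the terms of (8) without the factor $h_i$, and to first order in those with it. The remainders have norms at most $\frac14\|h\|^3$ and $\frac34\|h\|^2$, respectively. Thus (8) is at most
$$T+T\langle\mu,h\rangle+\tfrac12TW(h)-TW(h)+T\|h\|^3.\qquad\blacksquare$$

**Proof of Lemma 8.** The updates keep $0<y_i<1$. Because $h\perp\nu$, they also keep $\sum_iy_i=\beta N$. Since $\kappa/2=1/(s-1)$, the definition of $\theta$ reads

$$T(m)=2^{s+1}\eta\beta N\,\theta^{s-1}.\tag{9}$$

If $T(m)=0$, then $S=A$ and step 2 fits all of $A$ exactly. So assume $T(m)>0$.

*Termination.* Let $t=c/N$. An update multiplies $m_i$ by
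$$\Big(1+\frac{th_i}{1-y_ith_i}\Big)^s=1+sth_i+\frac{s^2t^2}2\Big(1-\frac1s+\frac{2y_i}s\Big)h_i^2+O_s(t^3|h_i|^3),$$
uniformly in $y_i$. By both parts of Lemma 9, it multiplies $T(m)$ by at most
$$1+st\langle\mu,h\rangle+\frac{s^2t^2}2M(h)+C_st^3,$$
where $C_s$ depends only on $s$.

In case (a), using $M(h)\le2$, this factor is at most $1-sc\delta N^{-3/2}+(s^2+C_s)c^2N^{-2}$. In case (b) it is at most $1-(s^2c^2\delta/2-C_sc^3)N^{-3}$. Fix $c$ small enough that both are at most $1-c^2\delta/(4N^3)$.

Initially $T(m)\le2N(2\beta)^s$, so $\theta\le\beta\eta^{-\kappa/2}=\delta$. As $T(m)$ decreases, $\theta\le\delta$ throughout. Once $\theta\le\beta/2$, the indices outside $S$ carry mass at most $\beta N/2$, and step 2 returns. By (9), this happens within $O(N^3\log(2/\varepsilon))$ iterations.

*A matrix is returned.* For $i\in S$ we have $\theta^{s-1}y_i\le y_i^s\le m_i$. Lemma 6(a,b) and (9) give
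$$\sum_{i\in S}y_i\|Rp_i-q_i\|^2\le\frac{T(m)}{\theta^{s-1}}=\frac{\delta\varepsilon^2\beta N}2.$$
The pairs of $S$ with residual above $\varepsilon$ therefore carry mass at most $\delta\beta N/2$, and the fitted pairs carry at least that much. Since $y_i<1$, at least $\delta\beta N/2$ pairs are fitted.

*The vector $\nu$ is returned.* For any $J\subseteq A$, the vector $h_J=\mathbf 1_J-\nu(J)\mathbf 1$ is orthogonal to $\nu$ and has length at most $\sqrt N$. Step 4 failed for both directions $\pm h_J$, so

$$|\mu(J)-\nu(J)|\le\delta,\qquad M(h_J)\ge-\delta.\tag{10}$$

We have $y(S)<\delta\beta N$, and $y_i<\delta$ outside $S$. Hence $\sum_iy_i(1-y_i)\ge(1-\delta)^2\beta N\ge\beta N/2$, and

$$\nu(S)\le2\delta,\qquad\mu(S)\le3\delta,\qquad\sum_i\mu_iy_i\le4\delta.\tag{11}$$

Fix any $R_0\in O(d)$. Put $J=(\operatorname{Fit}_\sigma(R_0)\cap A)\setminus S$ and $z=\nu(J)$. For $i\in J$ we have $m_i\le(2y_i)^s\le2^s\theta^{s-1}y_i$. By Lemma 6(c) and (9),
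$$T(m\odot\mathbf 1_J)\le2^{s+1}\sigma\theta^{s-1}\beta N=\frac\sigma\eta\,T(m)\le\delta\,T(m).$$
Lemma 7 and (10) now give $\sqrt{W(h_J)}=\sqrt{W(\mathbf 1_J)}\ge z-2\delta$. Therefore

$$W(h_J)\ge z^2-4\delta.\tag{12}$$

In the other direction,
$$\sum_i\mu_i(h_J)_i^2=z(1-z)+(\mu(J)-z)(1-2z)\le z(1-z)+\delta.$$
By (5), $1-1/s=\alpha_0/(1-\alpha_0)$. So the second inequality of (10), together with (11), yields

$$W(h_J)\le\frac{\alpha_0}{1-\alpha_0}\,z(1-z)+10\delta.\tag{13}$$

Combining (12) and (13) gives $z(z-\alpha_0)/(1-\alpha_0)\le14\delta$, and hence $z\le\alpha_0+14\delta/\alpha_0$. Finally,
$$\nu(\operatorname{Fit}_\sigma(R_0))\le z+\nu(S)\le\alpha_0+15\delta/\alpha_0.\qquad\blacksquare$$

### A.2 Recovery guarantees

**Proof of Corollary 3.** Let $u$ be a top right singular vector of $\hat R-R_0$. By the second bound of Theorem 1, some $i\in\operatorname{Fit}_\sigma(R_0)\cap\operatorname{Fit}_\varepsilon(\hat R)$ has $|\langle u,p_i\rangle|\ge\ell$. Then
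$$\ell\,\|\hat R-R_0\|\le\|(\hat R-R_0)p_i\|\le\varepsilon+\sigma.\qquad\blacksquare$$

### A.3 Optimality of the guarantees

**Proof of Theorem 4, part 1.** We follow the long-code scheme of [17], with a test related to the "It Ain't Over Till It's Over" theorem of [18]. We may assume $\kappa>0$. Choose a rational $\alpha_1\in(\alpha,1/2)$ with $\kappa<\kappa_1:=2/\alpha_1-4$.

Let $(\omega_j,x_j)$, $j\in[L]$, be independent copies of a pair that takes the values $(1,1)$, $(0,1)$, $(0,-1)$ with probabilities $\alpha_1$, $\frac12-\alpha_1$, $\frac12$. Thus $x$ is uniform on $\{\pm1\}^L$, and $\omega_j=1$ forces $x_j=1$. The correlation $r$ of $\omega_j$ and $x_j$ satisfies
$$r^2=\frac{\alpha_1}{1-\alpha_1}<1,\qquad\frac1{1-r^2}=1+\frac2{\kappa_1}.$$
Both variables are binary, so $r$ is also their maximal correlation.

Let $\operatorname{Inf}_j$ denote the expected variance of a function in its $j$th coordinate. Let $\mathsf N_\zeta$ be the noise operator that multiplies Fourier coefficients of degree $k$ by $(1-\zeta)^k$.

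We use the following case of [19, Theorem 1.14 and Proposition 1.15]. For every $\epsilon'>0$ there is $\tau>0$, independent of $L$, with this property. If $f(\omega)$ and $G(x)$ take values in $[0,1]$ and have means $\phi$ and $\frac12$, and all influences of $G$ are at most $\tau$, then

$$\mathbb E[fG]\ge\Gamma(\phi)-\epsilon',\qquad\Gamma(\phi)=\Pr[Z_1\ge t,\ Z_2\le0].\tag{14}$$

Here $Z_1,Z_2$ are jointly Gaussian standard variables with correlation $r$, and $\Pr[Z_1\ge t]=\phi$.

**Lemma 10.** *Let $\varepsilon$ be sufficiently small and $\phi=\varepsilon^\kappa/4$. There are $\zeta,\tau>0$, independent of $L$, such that the following holds. If $g:\{\pm1\}^L\to[-1,1]$ is odd and*
$$\Pr_\omega\big[\,\mathbb E[g(x)\mid\omega]\ge1-\varepsilon^2\,\big]\ge\phi,$$
*then $\operatorname{Inf}_j(\mathsf N_\zeta g)>\tau$ for some $j$.*

*Proof.* Let $f$ be the indicator of the displayed event, scaled to have mean $\phi$, and let $G=(1-g)/2$. Then $\mathbb EG=\frac12$ and $\mathbb E[fG]\le\phi\varepsilon^2/2$.

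Conditioning on $\omega$ maps the characters of $x$ to orthogonal functions, and a character of degree $k$ to a function of norm $r^k$. Replacing $G$ by $\mathsf N_\zeta G$ therefore changes $\mathbb E[fG]$ by at most $\sup_kr^k(1-(1-\zeta)^k)$. Choose $\zeta$ to make this at most $\phi\varepsilon^2/4$, and take $\tau$ from (14) with $\epsilon'=\phi\varepsilon^2/4$. If the conclusion fails, then (14) gives $\Gamma(\phi)\le\phi\varepsilon^2$.

On the other hand, $0\le t\le\sqrt{2\ln(1/\phi)}$. Integrating the Gaussian density over $[t,t+1]\times[-1,0]$ gives
$$\Gamma(\phi)\ge\frac1{2\pi}\exp\Big(-\frac{(t+2)^2}{2(1-r^2)}\Big)\ge\phi^{\,1+2/\kappa_1+o(1)}\qquad(\varepsilon\to0).$$
Thus $\varepsilon^2\ge\varepsilon^{2\kappa/\kappa_1+o(1)}$, which is false for small $\varepsilon$. $\blacksquare$

We use the following equivalent form of the Unique Games Conjecture [20]. An instance is a left-regular bipartite multigraph on $U\cup V$, with a permutation $\pi_e$ of $[L]$ on each edge. A labeling $\Lambda$ satisfies $e=(u,v)$ if $\Lambda(u)=\pi_e(\Lambda(v))$. For every $\xi_0>0$ there is $L$ for which it is NP-hard to distinguish two cases:

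- Some labeling satisfies all the edges at a $(1-\xi_0)$-fraction of the vertices of $U$.
- Every labeling satisfies at most a $\xi_0$-fraction of the edges.

Take $\xi_0<\min\{1-\alpha/\alpha_1,\ \phi\tau^2\zeta/2\}$.

*Construction.* Let $D=\lceil8/(\phi\varepsilon^4)\rceil$. The coordinates of $\mathbb R^d$ are the triples $l=(v,x,o)$ with $v\in V$, $x\in\{\pm1\}^L$, $x_1=1$ and $o\in[D]$.

A pair is generated from a uniform $u\in U$, a string $\omega$ drawn as above, and a vector $\chi$ from a polynomial-size family of four-wise independent uniform signs. Let $\mathcal P$ be the law of $(v,x\circ\pi_e)$, where $e=(u,v)$ is a random edge at $u$ and $x$ is drawn given $\omega$.

If $\mathcal P$ charges both $(v,x)$ and $(v,-x)$ for some $v,x$, call $(u,\omega)$ *degenerate*. In that case take $p$ to be a unit vector and $q=0$, a pair that is never fitted. Otherwise, for $l=(v,x,o)$, set
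$$c_l=\frac{\mathcal P(v,x)+\mathcal P(v,-x)}D,\qquad b_l=\begin{cases}-1&\text{if }\mathcal P(v,-x)>0,\\+1&\text{otherwise,}\end{cases}$$
and take the unit vectors
$$p=(\chi_l\sqrt{c_l})_l,\qquad q=(\chi_lb_l\sqrt{c_l})_l.$$
Repeating pairs in proportion to their probabilities gives an unweighted instance of polynomial size.

*Completeness.* Let $R$ be diagonal, with entry $x_{\Lambda(v)}$ at $(v,x,o)$. Suppose that all edges at $u$ are satisfied and that $\omega_{\Lambda(u)}=1$. Then every $(v,x')$ charged by $\mathcal P$ has $x'_{\Lambda(v)}=1$. So $(u,\omega)$ is not degenerate, and $R_{ll}=b_l$ whenever $c_l>0$. Hence $Rp=q$, and $\operatorname{val}(0)\ge(1-\xi_0)\alpha_1\ge\alpha$.

*Soundness.* Suppose that $R\in O(d)$ fits more than an $\varepsilon^\kappa=4\phi$ fraction of the pairs within $\varepsilon$. For $x_1=1$, let $f_v(x)$ be the average of $R_{ll}$ over the coordinates $l=(v,x,o)$. Extend $f_v$ to an odd function, and put $g_u(x)=\mathbb E_{e=(u,v)}f_v(x\circ\pi_e)$. For a nondegenerate pair,
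$$\langle q,Rp\rangle=\mathbb E[g_u(x)\mid\omega]+\sum_{l\ne l'}\chi_l\chi_{l'}b_l\sqrt{c_lc_{l'}}\,R_{ll'}.$$
The last sum has second moment at most $2\sum_{l,l'}c_lc_{l'}R_{ll'}^2\le2/D$ over $\chi$. So it exceeds $\varepsilon^2/2$ with probability at most $\phi$.

A fitted pair has $\langle q,Rp\rangle\ge1-\varepsilon^2/2$. Therefore $\mathbb E[g_u\mid\omega]\ge1-\varepsilon^2$ with probability above $3\phi$ over $(u,\omega)$. Consequently $g_u$ meets the hypothesis of Lemma 10 for at least a $2\phi$-fraction of the vertices $u$. Label each of them by some $j$ with $\operatorname{Inf}_j(\mathsf N_\zeta g_u)>\tau$.

By convexity of influences, at least a $\tau/2$-fraction of the edges at such a vertex have $\operatorname{Inf}_{\pi_e^{-1}(j)}(\mathsf N_\zeta f_v)\ge\tau/2$. The influences of $\mathsf N_\zeta f_v$ sum to at most $\max_kk(1-\zeta)^{2k}\le1/\zeta$, so at most $2/(\tau\zeta)$ of them reach $\tau/2$. Label $v$ by a random one of these coordinates, if there is any. The expected fraction of satisfied edges is at least $\phi\tau^2\zeta/2>\xi_0$. So the instance is not of the second kind.

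To obtain rational input, round each $\sqrt{c_l}$ down so that no point moves by more than $\varepsilon/4$. Completeness remains exact, and soundness holds at tolerance $\varepsilon/2$. Starting from a slightly larger $\kappa$ absorbs this factor. $\blacksquare$

**Proof of part 2.** Take the instances of part 1 for some $\alpha'<1/2$ and some $\kappa>0$. Add pairs $(0,0)$, repeating the instance if necessary, until they form a rational fraction $z$ slightly above $(\alpha-\alpha')/(1-\alpha')$. The two cases become $\operatorname{val}(0)\ge\alpha$ and $\operatorname{val}(\varepsilon)\le z+\varepsilon^\kappa$. Choose $\alpha'$ close enough to $1/2$ that $z\le2\alpha-1+\xi/2$, and then take $\varepsilon$ small. $\blacksquare$

**Proof of part 3.** Consider systems of equations $x_a-x_b=g$ in $N$ variables, with integers $|g|\le G$. By [21], for a suitable constant $G=G(\xi)$, it is UG-hard to decide whether a $(1-\xi)$-fraction of the equations can be satisfied over the reals, or at most a $\xi$-fraction can.

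Let $\mathbf e_0,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^{N+1}$. Encode each equation by
$$p=\tfrac12(\mathbf e_a-\mathbf e_b),\qquad q=p+\tfrac12tg\,\mathbf e_0,$$
and set $\sigma=(tGN^2)^2$. Here $t>0$ is an inverse polynomial in $N$, small enough that $\sigma\le1/N$ and
$$2\sigma^{1/2+c_0}/t=2t^{2c_0}(GN^2)^{1+2c_0}<1/N.$$
All points lie in the unit ball.

Suppose that $x$ satisfies a set of equations. Shift $x$ on each connected component of their graph so that it vanishes at one vertex. Then $\|x\|\le GN^2$. View $x$ as a vector orthogonal to $\mathbf e_0$, and let $\Omega=\mathbf e_0x^T-x\mathbf e_0^T$. For each satisfied equation, $q=(I+t\Omega)p$. The matrix $e^{t\Omega}$ is orthogonal, and
$$\|e^{t\Omega}-I-t\Omega\|\le t^2\|x\|^2/2\le\sigma.$$
So it fits all these pairs within $\sigma$.

Conversely, suppose that $R$ fits a set of pairs within $\sigma^{1/2+c_0}$. Reading coordinate $0$, we see that $x_a=R_{0a}/t$ satisfies their equations with error below $1/N$. Around any simple cycle of these equations, the signed sum of the constants $g$ is an integer of absolute value less than one, and so it is zero. These equations therefore have a common exact solution. $\blacksquare$

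### A.4 Rigid motions

**Proof of Proposition 5.** For the algorithms we center at a data pair, a device also used in [2, 3]. Suppose that $(R_0,t_0)$ fits a set $J$ within $\sigma$, and let $j\in J$. The pairs
$$\big(\tfrac12(p_i-p_j),\ \tfrac12(q_i-q_j)\big)$$
lie in the unit ball, and $R_0$ fits those indexed by $J$ within $\sigma$. If $R$ fits one of them within $\varepsilon$, then $(R,\ q_j-Rp_j)$ fits the original pair within $2\varepsilon$. Try every $j$ and keep the motion that fits the most pairs.

For hardness, place $N$ copies of an orthogonal instance in mutually orthogonal subspaces. Completeness is preserved. Suppose that $(R,t)$ fits some pair within $\varepsilon\le1$, so that $\|t\|\le3$. In all but $288/\varepsilon^4$ copies, the components of both $t$ and $R^Tt$ have length at most $\varepsilon^2/4$. A fitted pair in such a copy satisfies
$$\|Rp-q\|^2\le\varepsilon^2-2\langle t,Rp-q\rangle\le2\varepsilon^2.$$

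The diagonal block $Z$ of $R$ for that copy is a contraction, and $e_i(Z)$ equals the left side above. By (7), $\Pi(Z)$ fits all these pairs within $2\varepsilon$. The rigid consensus at tolerance $\varepsilon$ is therefore at most
$$\operatorname{val}(2\varepsilon)+\frac{288}{N\varepsilon^4}.$$
Take $N$ to be a large enough polynomial in $1/\varepsilon$. The additive term and the factor 2 are absorbed by applying Theorem 4 with a slightly larger $\kappa$, or with smaller $\xi$ and $c_0$. $\blacksquare$
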